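# Nonparametric Regression Under Dependence Between Errors and Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stationary model $Y_i=r(X_i)+\varepsilon_i$ is studied with no exogeneity condition and no instrument. The function $r$ is Hölder of order $s$ on the unit cube of $\mathbb R^d$ and zero outside it, and the regressors are $\beta$-mixing and spectrally nondegenerate. For a given error spectral density, consistent estimation is possible if and only if its essential infimum is zero. If the density is $O(|\lambda|^{2\kappa})$ and the mixing exponent exceeds $1+2\kappa d/s$, the minimax $L_2$ rate is $n^{-\kappa s/(s+\kappa d)}$. Minimax pointwise rates are obtained when the dependence among the regressors decays geometrically. The $L_2$ rate is also minimax for autoregression with differenced Gaussian errors.

*Keywords.* Endogeneity, narrow band least squares, autoregression, minimax convergence rates.
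*AMS 2020 subject classifications.* Primary 62G08, 62G20; Secondary 62M10, 60B20.

## 1. Introduction

This paper concerns the effect of dependence on nonparametric regression for time series. Kernel estimation of $\mathbb E(Y|X=x)$ under mixing has been studied by Robinson (1983), Hansen (2008) and many others. Kim and Kim (2002) asked how dependence changes the convergence rate and the bandwidth. They set autoregression aside as needing a different approach, since there the dependence is tied to the function being estimated. Consider the model

$$Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\{(X_i,\varepsilon_i)\}$ is stationary and the $X$'s are $\mathbb R^d$-valued. If the errors are serially correlated and $X_i$ contains past responses, then $\varepsilon_i$ is correlated with $X_i$. The function $r$ is no longer the conditional mean, and the kernel estimator has the wrong limit.

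Work on correlated errors has mostly taken them to be independent of the regressors. See Hall and Hart (1990), Efromovich (1999), Yang (2001) and Xiao *et al.* (2003). For endogenous regressors the usual remedy is an instrument, which leads to an ill-posed inverse problem (Newey and Powell, 2003; Hall and Horowitz, 2005). Wang and Phillips (2009) showed that instruments are unnecessary when the regressor has a unit root. Dieball *et al.* (2026) discuss the same bias in drift estimation with correlated noise.

Here the regressors are stationary, there is no instrument, and the errors may depend on past, present and future regressors in any way. Only their mean and spectrum are restricted. For $\beta$-mixing regressors satisfying a nondegeneracy condition, we determine exactly which error spectra permit consistent estimation. For a spectral zero of order $2\kappa$ at the origin and sufficiently fast mixing, we find the minimax $L_2$ and pointwise rates. When $\kappa>1/2$, the $L_2$ rate is faster than the rate of Stone (1982) for *iid* exogenous errors.

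Two earlier ideas should be credited. In linear regression, Hannan (1963) and Robinson (1994) reduced or removed such bias by using only frequencies where the regressor dominates the error. In quantization theory, Güntürk *et al.* (2013) recovered a vector from random linear measurements with differenced, signal-dependent errors by bounding a smallest singular value. Our estimator is a nonparametric form of narrow band least squares. Section 2 gives the results and their discussion, and Section 3 gives the proofs.

## 2. Theoretical Results

Let $\beta(t)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge t}$ and the product of their laws. Thus we use $\beta$-mixing, which is stronger than $\alpha$-mixing, but impose it on the regressors alone.

Set $S=[0,1]^d$ and fix $s>0$. Let $\mathcal H$ be the set of functions that vanish outside $S$ and whose restrictions to $S$ have Hölder norm of order $s$ at most one. In particular $|r|\le1$ for $r\in\mathcal H$. We write $\|\cdot\|$ for the $L_2(S)$ norm of a function or the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm. The assumptions involve fixed constants $A\ge1$, $p>0$ and $\kappa>0$.

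(A1) The law of $X_0$ has a density $f$ on $S$, with $1/A\le f\le A$.

(A2) For every bounded $\psi$ vanishing outside $S$ and every finite real sequence $a$,

$$A^{-1}|a|^2\operatorname{Var}\psi(X_0)\le\operatorname{Var}\sum_ia_i\psi(X_i)\le A|a|^2\operatorname{Var}\psi(X_0).$$

(A3) $\beta(t)\le At^{-p}$.

(A4) $r\in\mathcal H$, the sequence $\{(X_i,\varepsilon_i)\}$ is strictly stationary, $\mathbb E\varepsilon_0=0$, and the errors have a spectral density $g$:

$$\mathbb E\,\varepsilon_0\varepsilon_t=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm it\lambda}g(\lambda)\,d\lambda .$$

(A5) $g(\lambda)\le A|\lambda|^{2\kappa}$.

(A6) For $t\ge1$, the pair $(X_0,X_t)$ has a density $f_t$ on $S\times S$, and

$$\beta(t)+\sup_{x,y\in S}|f_t(x,y)-f(x)f(y)|\le Ae^{-t/A}.$$

The first result characterizes consistency.

**Theorem 2.1.** *Fix $g$ and consider all models satisfying (A1)–(A4) with this $g$.*

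*(a) If $\operatorname{ess\,inf}g=0$, there is an estimator, depending on $g$, with $\|r_n-r\|\to0$ in probability uniformly over these models.*

*(b) If $\operatorname{ess\,inf}g>0$, then for every admissible law of the regressors there are two models with different $r$ and the same law of $\{(X_i,Y_i)\}$.*

We next define the estimator used under (A5). Fix a smooth nonzero $\omega\ge0$ with compact support in $(0,1/2)$. For a block length $L$, let $a\in\mathbb R^L$ be the unit vector with $a_l$ proportional to $\omega(l/L)-\omega((l-1)/L)$. Put $M=\lfloor n/L\rfloor$. For a sequence $Z$, define the weighted mean and the block contrasts

$$\xi_0[Z]=\frac{\sum_{i\le n}\omega(i/n)Z_i}{\sum_{i\le n}\omega(i/n)},\qquad \xi_j[Z]=\sum_{l=1}^La_lZ_{(j-1)L+l}\quad(1\le j\le M),$$

and set

$$\|Z\|_n^2=\xi_0[Z]^2+\frac1M\sum_{j=1}^M\xi_j[Z]^2 .$$

For an integer $1/h$, divide $S$ into cubes of side $h$. Let $V_h$ consist of the functions that are polynomials of degree less than $s$ on each cube and vanish outside $S$. Take the smallest $h$ with $\dim V_h\le M/16$, so that $h^{-d}\asymp n/L$. Writing $\psi(X)$ for the sequence $(\psi(X_i))$, define

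$$r_n\in\arg\min_{\psi\in V_h}\|Y-\psi(X)\|_n .\tag{2.1}$$

We call $\delta_n$ the *minimax rate* for a loss over a class of models if two statements hold. First, some estimator has loss $O_p(\delta_n)$ uniformly over the class. Second, there is $c>0$ such that, for all large $n$, every estimator has loss at least $c\delta_n$ with probability at least $c$ in some model of the class.

**Theorem 2.2.** *Suppose that $p>1+2\kappa d/s$. Under (A1)–(A5), the minimax rate for the loss $\|r_n-r\|$ is*

$$\delta_n=n^{-\kappa s/(s+\kappa d)}.\tag{2.2}$$

*It is attained by (2.1) with $L\asymp n^{s/(s+\kappa d)}$. The lower bound holds for each admissible law of the regressors.*

At a point, the rate depends on whether the errors can anticipate distant regressors. Define $\beta^*(t)$ like $\beta(t)$, with $(X_i,Y_i)_{i\le0}$ in place of $(X_i)_{i\le0}$.

**Theorem 2.3.** *Let $x$ be an interior point of $S$, and take the loss $|r_n(x)-r(x)|$.*

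*(a) Under (A1)–(A6), the minimax rate is*

$$n^{-2\kappa s/(2s+d+2\kappa d)}.\tag{2.3}$$

*(b) Let $0\le\eta_n\to0$. If the class is further restricted by $\beta^*(\lfloor n/4\rfloor)\le\eta_n$, the minimax rate is*

$$\left(\delta_n^2/n\right)^{\frac{2\kappa}{2\kappa+1}\cdot\frac{s}{2s+d}},\tag{2.4}$$

*where $\delta_n$ is given by (2.2).*

The last result treats autoregression. Write $\nabla\gamma_i=\gamma_i-\gamma_{i-1}$.

**Theorem 2.4.** *Let $\kappa$ be a positive integer and let the $\gamma_i$ be iid standard normal. For each $r\in\mathcal H$, the equation*

$$Y_i=r(Y_{i-1},\dots,Y_{i-d})+\nabla^\kappa\gamma_i\tag{2.5}$$

*has a unique stationary solution. The minimax $L_2$ rate over $r\in\mathcal H$ is (2.2), and it is attained by the estimator of Theorem 2.2.*

**Remark 2.1.** For a Lipschitz function with $d=\kappa=1$, the rates (2.2), (2.3) and (2.4) are $n^{-1/2}$, $n^{-2/5}$ and $n^{-4/9}$. All are faster than the rate $n^{-1/3}$ for *iid* exogenous errors. The bandwidth in Theorems 2.2 and 2.4 is $h\asymp n^{-\kappa/(s+\kappa d)}$, which is of smaller order than the *iid* bandwidth exactly when $\kappa>1/2$. It does not involve $p$, unlike the bandwidth in Theorem 2.2 of Kim and Kim (2002). The upper bound (2.4) applies whenever, in addition to (A1)–(A6), the pairs $(X_i,Y_i)$ are $\beta$-mixing at any rate. Our tuning uses $s$ and $\kappa$, and we do not claim that the condition on $p$ is sharp.

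**Remark 2.2.** Assumption (A5) holds for the $\kappa$th difference, fractional or not, of a sequence with bounded spectral density. For example, suppose that a stock changes by $r(X_i)$ in period $i$ and is measured with such an error. The measured changes follow (1.1) with $\kappa=1$, even if the inputs respond to the measurement errors.

Assumption (A2) holds for *iid* regressors and, by the spectral theorem, for reversible Markov chains with an absolute spectral gap. Some such condition is needed. If a centered sequence $\psi(X_i)$ itself satisfies (A5), a multiple of it can be moved between the signal and the error.

**Remark 2.3.** Taking $r=0$ and $d=\kappa=1$ in (2.5) gives $\mathbb E(Y_i|Y_{i-1}=x)=-x/2$, so the kernel estimator does not estimate $r$. The requirement that $r$ vanish outside $S$ has an identifying role in our method. Without it, any series with bounded spectral density could be written with $r(x)=x$ and errors $\nabla Y_i$, whose spectrum vanishes at the origin.

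## 3. Proofs

Below, $c$ and $C$ are positive constants that do not depend on $n$ or on the model in the class. The main tool is the spectrum universality theorem of Brailovskaya and van Handel (2024).

**Lemma 3.1.** *Let $W=W_0+\sum_{i\ge1}W_i$ be a sum of symmetric $m\times m$ matrices. Suppose that $W_0$ is deterministic and the other terms are independent and centered, with $\|W_i\|\le R$. Let $G$ be an independent Gaussian matrix with the same mean and covariance as $W$. Put*

$$\sigma^2=\|\mathbb E(W-W_0)^2\|,\qquad\sigma_*^2=\sup_{|u|=|u'|=1}\mathbb E|\langle u,(W-W_0)u'\rangle|^2 .$$

*For $t>0$, with probability at least $1-me^{-t}$, the Hausdorff distance between the spectra of $W$ and $G$ is at most*

$$C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big),$$

*where $C$ is universal.*

We use the following consequence. Let $Z$ have $O(n)$ rows and no more columns than rows. Suppose that $\tilde Z=Z-\mathbb EZ$ is a sum of independent centered matrices of norm $O(n^{-c})$, and that

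$$\|\mathbb E\tilde Z\tilde Z^T\|+\|\mathbb E\tilde Z^T\tilde Z\|=O(1),\qquad\sup_{|u|=|u'|=1}\mathbb E(u^T\tilde Zu')^2=O(n^{-c}).\tag{3.1}$$

The positive eigenvalues of $\begin{pmatrix}-I&Z\\Z^T&I\end{pmatrix}$ are $(1+s_j^2)^{1/2}$, where the $s_j$ are the singular values of $Z$. Its other eigenvalues are at most $-1$. Take $t=2\log n$ in the lemma. Then $(1+s_{\min}^2)^{1/2}$ and $(1+s_{\max}^2)^{1/2}$ change by $o_p(1)$ when $Z$ is replaced by its Gaussian counterpart.

Two standard facts are also needed. If an $M\times N$ matrix has *iid* $N(0,1/M)$ entries and $N\le M/16$, its singular values lie in $[1/2,3/2]$ with probability at least $1-2e^{-M/32}$ (Davidson and Szarek, 2001). If $m$ groups of regressors are separated by gaps of at least $\ell$, their joint law is within $m\beta(\ell)$ in total variation of the product of their laws (Yu, 1994).

The contrast vector satisfies $\sum a_l=0$ and $|a_l|\le CL^{-1/2}$, and it vanishes for $l>L/2+1$. Put $k=\lceil\kappa\rceil$. The $k$th difference of $a$ has norm at most $CL^{-k}$, so its Fourier transform satisfies $\int|\hat a|^2|\lambda|^{2k}\le CL^{-2k}$. Jensen's inequality gives the same bound with $\kappa$ in place of $k$. Similarly, $\mathbb E\,\xi_0[\varepsilon]^2\le Cn^{-1-2\kappa}$ under (A5). Hence (A1), (A2) and (A5) give

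$$\mathbb E\|\varepsilon\|_n^2\le CL^{-2\kappa},\qquad\mathbb E\|\psi(X)\|_n^2\le C\|\psi\|^2\tag{3.2}$$

for each fixed bounded $\psi$ vanishing outside $S$.

**Lemma 3.2.** *Assume (A1)–(A3), and let $L\asymp n^\zeta$ with $2/(p+1)<\zeta<1$. With probability tending to one, uniformly over the models,*

$$c\|\psi\|\le\|\psi(X)\|_n\le C\|\psi\|\quad\text{for all }\psi\in V_h .$$

**Proof.** Let $\varphi=(\varphi_1,\dots,\varphi_N)^T$ be an orthonormal basis of $V_h$. Then $|\varphi(y)|^2\le CN$ for all $y$. Put $\bar\varphi=\varphi-\mathbb E\varphi(X_0)$, and let $Z$ have rows $M^{-1/2}\xi_j[\bar\varphi(X)]^T$, $1\le j\le M$. Centering does not change these rows, since $\sum a_l=0$.

Set $J=\lceil\log n\rceil$ and $\ell=\lceil n^{1/(p+1)}\log n\rceil$. Divide every block, in the same way, into alternating long runs of length $J\ell$ and short runs of length $\ell$. Discard the runs on which $a$ vanishes. This gives decompositions $a=a'+a''$ and $Z=Z'+Z''$, with $|a''|^2\le C/J$.

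Runs of the same type are at least $\ell$ apart, and $n\beta(\ell)/\ell\to0$. We may therefore assume independent runs when studying either $Z'$ or $Z''$. Each run contributes a matrix of norm at most

$$CJ\ell\sqrt{N/(ML)}\le CJ\ell L^{-1/2}=O(n^{-c}).$$

The rows of $Z'$ are now *iid* with covariance $H'/M$. For $\psi=u^T\varphi$, applying (A2) to each run gives

$$A^{-1}|a'|^2\operatorname{Var}\psi(X_0)\le u^TH'u\le A^2|u|^2 .$$

The corresponding matrix for $Z''$ satisfies $\|H''\|\le C/J$. Since $N\le M$, both $Z'$ and $Z''$ satisfy (3.1). The Gaussian comparison yields $\|Z''\|=o_p(1)$.

Append the deterministic row $\mathbb E\varphi(X_0)^T$ to $Z'$. With probability tending to one, the Gaussian counterpart $G$ of this matrix satisfies, for every $u$,

$$C|u|^2\ge|Gu|^2\ge\tfrac14u^TH'u+(\mathbb E\psi(X_0))^2\ge c|u|^2 .$$

The comparison transfers these bounds to the matrix itself. Finally, (A2) gives $\mathbb E|\xi_0[\bar\varphi(X)]|^2\le CN/n\to0$. The appended row may thus be replaced by $\xi_0[\varphi(X)]^T$. □

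**Proof of Theorem 2.1.** (a) Fix an integer $m\ge1$. Cosine polynomials vanishing at zero are dense among the even functions in $L_2((1+g)d\lambda)$. Approximating the normalized indicator of $\{g<1/(2m)\}$, we obtain a finite real vector $a$ with

$$|a|=1,\qquad\sum a_l=0,\qquad\mathbb E\Big(\sum a_l\varepsilon_l\Big)^2\le1/m .$$

Define (2.1) using this $a$, its length $L$, the side $h=1/m$, and the ordinary sample mean for $\xi_0$.

The space $V_h$ is now fixed and its elements are bounded. By (A3), the quadratic form $\|\psi(X)\|_n^2$ on $V_h$ converges in probability, uniformly over the models. By (A1) and (A2), its limit is at least $A^{-2}\|\psi\|^2$.

Choose $\psi_*\in V_h$ with $\sup|r-\psi_*|\le Ch^s$. Least squares is an orthogonal projection, so with probability tending to one,

$$c\|r_n-\psi_*\|\le\|(r_n-\psi_*)(X)\|_n\le\|\varepsilon\|_n+\|(r-\psi_*)(X)\|_n .\tag{3.3}$$

The variance of the sample mean of the errors tends to zero. Hence the second moment of the right side is at most $C(m^{-1}+m^{-2s})+o(1)$, where the constants do not depend on $m$. Let $m\to\infty$ sufficiently slowly.

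(b) Take a nonzero $\psi\in\mathcal H$ with $\mathbb E\psi(X_0)=0$ and $A\operatorname{Var}\psi(X_0)\le\operatorname{ess\,inf}g$. By (A2), $\psi(X)$ has a spectral density $g_\psi\le g$. Let $Z$ be a centered Gaussian sequence, independent of $X$, with spectral density $g-g_\psi$. The two models $r=\pm\psi$, $\varepsilon=Z\mp\psi(X)$ have error spectral density $g$, and both give $Y=Z$. □

The remaining lower bounds use the following construction. Partition the integers into blocks of length $L$, with a uniformly random offset independent of $X$. Let $\Pi$ act in each block as the projection onto the orthogonal complement of the polynomials of degree less than $k$.

**Lemma 3.3.** *Suppose that a centered stationary sequence $\varepsilon$ satisfies $\mathbb E(a^T\varepsilon)^2\le\sigma^2\mathbb E|\Pi a|^2$ for every finite $a$. Then it has a spectral density bounded by $\sigma^2(L|\lambda|)^{2\kappa}$. Under (A1) and (A2), this applies to $\varepsilon=\Pi\psi(X)$ with $\sigma^2=A^2\|\psi\|^2$, for bounded $\psi$ vanishing outside $S$.*

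**Proof.** Let $\Pi_L$ be the projection in one block, and put $e_\lambda=(e^{\mathrm il\lambda})_{1\le l\le L}$. The operator $\mathbb E\Pi$ is a convolution with symbol $L^{-1}|\Pi_Le_\lambda|^2$. By Taylor's formula, this symbol is at most

$$\min\{1,(L|\lambda|)^{2k}\}\le(L|\lambda|)^{2\kappa}.$$

Domination of the quadratic forms gives domination of the spectral measures. For the last assertion, note that $\Pi$ annihilates constants, and apply (A2) to $\Pi a$ conditionally on the offset. □

Fix a smooth nonzero $K$, compactly supported in $(0,1)^d$ and odd about the center of that cube. Place $N\asymp h^{-d}$ disjoint cubes of side $h$ in $S$, with corners $x_j$. Set

$$\psi_j(y)=\tau h^sK\Big(\frac{y-x_j}h\Big),\qquad r_\theta=\sum_{j=1}^N\theta_j\psi_j,\qquad v^2=N\|\psi_1\|^2\asymp\tau^2h^{2s}.$$

For a small constant $\tau>0$, we have $2r_\theta\in\mathcal H$ for all $\theta\in[-1,1]^N$. Let $B=(\psi_j(X_i))_{i,j}$. Each row of $B$ has norm at most $Cv$.

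Independently of the other randomness, give $\theta$ the prior density $q(\theta)=\prod_j\cos^2(\pi\theta_j/2)$ on $[-1,1]^N$. Its Fisher information matrix for translation is $\pi^2I$. Bounding total variation by the Hellinger distance, we obtain

$$d_{\rm TV}\big(q,\,q(\cdot-w)\big)\le\pi|w|/2 .\tag{3.4}$$

**Proof of Theorem 2.2.** The condition on $p$ is that of Lemma 3.2 with $\zeta=s/(s+\kappa d)$. Thus (3.3) holds with probability tending to one, and (3.2) gives

$$\|r_n-r\|=O_p(L^{-\kappa}+h^s)=O_p(\delta_n).$$

This step uses the marginal laws of $X$ and $\varepsilon$, but nothing about their joint law.

For the lower bound keep this $L$, and choose $N\asymp n/L$ with $N\ge2k(n/L+2)$. Then $v\asymp\tau L^{-\kappa}$. Take $r=r_\theta$ and $\varepsilon=-\Pi r_\theta(X)$. By Lemma 3.3, (A4) and (A5) hold for small $\tau$.

Reveal the offset and the whole sequence $X$. Since $Y=(I-\Pi)r_\theta(X)$, the observations are a linear function of $\theta$ of rank at most $N/2$. Given an estimator $r_n$, let $r_{\hat\theta}$ be its projection onto the convex set $\{r_\theta:\theta\in[-1,1]^N\}$.

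We argue as in the van Trees inequality (Gill and Levit, 1995). If $u$ is a unit vector in the null space of the linear function, then $\hat\theta$ is constant along lines parallel to $u$. Integration by parts gives

$$\int u^T(\hat\theta-\theta)\,\partial_uq(\theta)\,d\theta=1 .$$

By the Cauchy–Schwarz inequality, the conditional mean square of $u^T(\hat\theta-\theta)$ is at least $\pi^{-2}$. Summing over an orthonormal basis of the null space yields

$$\mathbb E|\hat\theta-\theta|^2\ge cN.\tag{3.5}$$

Since $|\hat\theta-\theta|^2\le4N$, it follows that $P(|\hat\theta-\theta|^2\ge cN)\ge c$ for a smaller $c$. The inequality $\|r_n-r_\theta\|\ge vN^{-1/2}|\hat\theta-\theta|$ completes the proof. □

**Proof of Theorem 2.3.** *Upper bounds.* Compute a pilot $\tilde r$ by (2.1) from the first third of the sample, with block length $L_1$ and side $h_1$. On the last third form $M_2\asymp n/L_2$ contrasts of length $L_2$. Let $Q\subset S$ be a cube of side $h_2$ containing $x$. Choose a polynomial $P$ of degree less than $s$ to minimize

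$$\sum_{j=1}^{M_2}\xi_j\big[Y-(P1_Q+\tilde r1_{Q^c})(X)\big]^2,$$

and set $r_n(x)=P(x)$. In case (a), take

$$L_1=L_2\asymp n^{(2s+d)/(2s+d+2\kappa d)},\tag{3.6}$$

and let $Q$ be a cube of the pilot partition. In case (b), take

$$L_1\asymp n^{s/(s+\kappa d)},\qquad L_2^{2\kappa+1}\asymp nL_1^{2\kappa},\qquad h_2^{2s+d}=L_2^{-2\kappa}.\tag{3.7}$$

In both cases $h_2^{s+d/2}\asymp L_2^{-\kappa}$ and $h_2\ge ch_1$, and $h_2^s$ has the order of the asserted rate.

Let $\phi$ be an orthonormal basis of the polynomials of degree less than $s$ on $Q$, extended by zero. Its dimension is fixed and $\sup|\phi|\le Ch_2^{-d/2}$. For brevity write $\xi_j[\phi]$ for $\xi_j[\phi(X)]$. For a deterministic $\Delta$ supported in $S\setminus Q$, with $\sup|\Delta|\le n$, put

$$T(\Delta)=\frac1{M_2}\sum_j\xi_j[\phi]\,\xi_j[\Delta].$$

We claim that, for every $m>0$,

$$\mathbb E|T(\Delta)|^2\le C\|\Delta\|^2\big(h_2^d+M_2^{-1}\big)+O(n^{-m}).\tag{3.8}$$

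Consider one coordinate of $\phi$. By (A6) and the disjointness of the supports,

$$|\operatorname{Cov}(\phi(X_0),\Delta(X_t))|\le Ce^{-|t|/A}h_2^{d/2}\|\Delta\|$$

for all $t$. This bounds $|\mathbb ET(\Delta)|$ by $Ch_2^{d/2}\|\Delta\|$.

Next expand $\mathbb E\,\xi_j[\phi]^2\xi_j[\Delta]^2$ into products of covariances and fourth cumulants. The products contribute at most $C\|\Delta\|^2$ by (A2). Put $\ell=\lceil\log^2n\rceil$. Cumulants whose ordered time indices have a gap of at least $\ell$ contribute $O(n^{-m})$ in total, by geometric mixing. There are at most $CL_2\ell^3$ others, each with weight at most $CL_2^{-2}$. Each is bounded by $C\|\Delta\|^2$, by the Cauchy–Schwarz inequality and

$$\mathbb E\,\phi(X_i)^2\Delta(X_{i'})^2\le C\|\Delta\|^2\quad\text{for all }i,i'.$$

Distinct contrasts are separated by at least $L_2/2-1$, so the covariances between different summands of $T(\Delta)$ are also negligible. This proves (3.8).

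The same expansion gives $\mathbb E|\xi_j[\phi]|^4\le C(1+\ell^3h_2^{-d}/L_2)$. The entries of $M_2^{-1}\sum_j\xi_j[\phi]\xi_j[\phi]^T$ therefore have variance $O(M_2^{-1}+\ell^3/(nh_2^d))=o(1)$. By (A1) and (A2), the smallest eigenvalue of this Gram matrix exceeds $c$ with probability tending to one.

Approximate $r$ on $Q$ by its Taylor polynomial at $x$. The remainder has $L_2$ norm at most $Ch_2^{s+d/2}$. By (3.2), the remainder and the errors change the fitted coefficients by $O_p(h_2^{s+d/2}+L_2^{-\kappa})$. Consequently,

$$|r_n(x)-r(x)|=O_p\big(h_2^s+h_2^{-d/2}|T(\Delta)|\big),\qquad\Delta=(r-\tilde r)1_{Q^c}.\tag{3.9}$$

It remains to show that $|T(\Delta)|=O_p(L_2^{-\kappa})$.

In case (b), Theorem 2.2 gives $\|\Delta\|=O_p(L_1^{-\kappa})$. Also $\sup|\Delta|\le n$ with probability tending to one, because $\tilde r\in V_{h_1}$. At a cost $\eta_n$ in total variation, we may treat $\Delta$ as independent of the regressors in the last third. Then (3.8) gives the required bound, since $L_1^{-\kappa}M_2^{-1/2}\asymp L_2^{-\kappa}$ and $L_1^{-\kappa}\le Ch_2^s$.

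In case (a), use linearity to write $\tilde r=\tilde r^0+\tilde r^\varepsilon$, where the two terms are computed from the responses $r(X)$ and $\varepsilon$. The first depends only on the regressors in the first third, and $\|r-\tilde r^0\|=O_p(h_2^s)$. By (A6) and (3.8), its contribution to $T(\Delta)$ is $O_p(h_2^{s+d/2})$. The function $\tilde r^\varepsilon1_{Q^c}$ lies in $V_{h_2}$ and has norm $O_p(L_2^{-\kappa})$. Its contribution is $O_p(L_2^{-\kappa})$, by the Cauchy–Schwarz inequality and the upper bound of Lemma 3.2 on the last third.

*Lower bounds.* Take the $X_i$ *iid* uniform on $S$, and let $L=L_1$ be as in (3.6) or (3.7). Arrange that $L_2$ is a multiple of $L$, and let $n'\in[10n,11n]$ be a multiple of $L_2$. Partition the integers into segments of length $n'$ with a uniform offset, and subdivide these into blocks. With probability at least $0.9$, the sample lies in one segment.

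In a segment, let the rows of $U$ be a blockwise orthonormal basis of the range of $I-\Pi$. There are $m=kn'/L$ rows, and every column has norm at most $CL^{-1/2}$. Choose $N\asymp n/L$ with $N\ge16m$, and let the cubes supporting $\psi_1,\dots,\psi_N$ avoid $x$.

The matrix $v^{-1}(UB)^T$ is a sum of independent centered matrices of norm $O(L^{-1/2})$. Its entries are uncorrelated and have variance $1/N$. The consequence of Lemma 3.1 therefore gives

$$P\big(s_{\min}((UB)^T)\ge v/3\big)\to1 .\tag{3.10}$$

*Case (a).* Let $\psi_0$ be a further bump of the same size, on a cube disjoint from the others, with $|\psi_0(x)|\asymp h^s$. Put $b=\eta\psi_0$ for a small constant $\eta>0$. In each segment let $w$ be the solution of least norm of

$$UBw=Ub(X).\tag{3.11}$$

Call the segment good if the event in (3.10) holds and $|w|\le0.1$. Since $\mathbb E|Ub(X)|^2\le\eta^2v^2$, a segment is good with probability at least $0.9$ for small $\eta$ and large $n$. Define $\varepsilon^*=Bw-b(X)$ on good segments, and $\varepsilon^*=0$ elsewhere. Then $(X,\varepsilon^*)$ is stationary and $\Pi\varepsilon^*=\varepsilon^*$.

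To check (A5), condition on the offset. In one time block, reflect each regressor lying in one of the $N+1$ cubes through the center of its cube. This preserves the law of $X$ and changes the signs of the corresponding equations in (3.11). It leaves $w$ and goodness unchanged, and changes the sign of $\varepsilon^*$ in that block only. Hence $\varepsilon^*$ is centered and its blocks are uncorrelated.

Fix a block $j$. Let $w'$ be the solution of least norm after deleting its equations. Set $w'=0$ if there is no solution of norm at most $0.1$. The function $F=b-r_{w'}$ is independent of the regressors in block $j$, has integral zero, and satisfies $\|F\|^2\le Cv^2/N$.

On a good segment, $w-w'$ lies in the row space of $UB$. The vector $UB(w-w')$ equals $U_jF(X)$ in block $j$ and vanishes elsewhere, where the subscript denotes restriction to the block. Thus

$$|w-w'|\le3|U_jF(X)|/v,\qquad\varepsilon^*=-F(X)+B(w-w').$$

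For a unit vector $a$ supported in block $j$, expansion of the independent sums gives

$$\mathbb E\big[\,|a^TB|^2\,|U_jF(X)|^2\mid F\,\big]\le Cv^2\|F\|^2,$$

because the rows of $B$ are centered and have norm at most $Cv$. It follows that $\mathbb E(a^T\varepsilon^*)^2\le Cv^2/N$. For a general finite $a$ we obtain

$$\mathbb E(a^T\varepsilon^*)^2\le C(v^2/N)\,\mathbb E|\Pi a|^2 .$$

By (3.6), $v^2/N\asymp\tau^2L^{-2\kappa}$. Lemma 3.3 gives (A5) for small $\tau$.

Compare the models $(r_\theta,0)$ and $(r_\theta+b,\varepsilon^*)$, with $\theta\sim q$. On a good segment they give $Y=B\theta$ and $Y=B(\theta+w)$, and $w$ does not depend on $\theta$. By (3.4), the two mixture laws of the sample are within

$$0.1+0.1+\pi/20<1/2$$

in total variation. The values of $r(x)$ are $0$ and $b(x)$. Every estimator therefore has error at least $|b(x)|/2$ with probability at least $1/4$ in one of these models. This proves the lower bound (2.3).

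*Case (b).* Let $\Pi_2$ be the projection for blocks of length $L_2$. Let $b$ be a rescaled copy of $K$ with side $h_2$ and amplitude $\eta\tau h_2^s$, placed so that $|b(x)|\asymp h_2^s$. For $z=0,1$, consider

$$r=r_\theta+zb,\qquad\varepsilon=-\Pi r_\theta(X)-z\,\Pi_2b(X).$$

Lemma 3.3 and (3.7) give (A5) for small $\tau$. Moreover $\beta^*(t)=0$ for $t>L_2$, and $L_2=o(n)$.

The responses are $Y=(I-\Pi)B\theta+z(I-\Pi_2)b(X)$. The range of $I-\Pi_2$ lies in that of $I-\Pi$, and within a segment

$$\mathbb E|(I-\Pi_2)b(X)|^2=k(n'/L_2)\|b\|^2\le C\eta^2v^2 .$$

Take $\eta$ small. By (3.10), with probability at least $0.9$ there is a vector $w$, not depending on $\theta$, with $|w|\le0.1$ and $Y=(I-\Pi)B(\theta+zw)$ on the segment. The total variation argument of case (a) proves the lower bound (2.4). □

**Proof of Theorem 2.4.** Put $X_i=(Y_{i-1},\dots,Y_{i-d})$ and $\varepsilon_i=\nabla^\kappa\gamma_i$. We first verify (A1)–(A5) uniformly in $r\in\mathcal H$. Assumption (A5) is immediate.

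Call $t$ a reset if $|\varepsilon_t|>2$. Then $Y_t\notin[0,1]$, so $X_{t+j}\notin S$ and $Y_{t+j}=\varepsilon_{t+j}$ for $1\le j\le d$. All responses after a reset are therefore determined by the later errors. As the errors are $\kappa$-dependent, an interval of length $t$ contains no reset with probability at most $Ce^{-ct}$. This gives existence, uniqueness and stationarity. It also shows that, outside an event of that probability, $(X_i)_{i\ge t}$ agrees with a function of $(\gamma_i)_{i\ge1}$. Hence $\beta(t)\le Ce^{-ct}$, and (A3) holds for any $p$ with a suitable $A$.

Given the earlier innovations, the map from $F_i=(\gamma_{i-d},\dots,\gamma_{i-1})$ to $X_i$ preserves Lebesgue measure. Thus $f\le1$ on $\mathbb R^d$, and $f_t\le1$ for $t\ge d$. For such $t$ we have $\iint(f_t-f\otimes f)^2\le2\beta(t)$. Summing covariances gives, for $\psi$ vanishing outside $S$,

$$\operatorname{Var}\sum_ia_i\psi(X_i)\le C|a|^2\|\psi\|^2.\tag{3.12}$$

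For the reverse inequality, define an event $E_i$ by confining $\gamma_{i-d-1-\kappa},\dots,\gamma_{i+\kappa-1}$ to fixed bounded intervals, chosen in three steps.

1. Choose the intervals up to time $i-d-1$ so that this time is a reset. Then $X_i=(\varepsilon_{i-1},\dots,\varepsilon_{i-d})$ is an affine function of $F_i$ with determinant of modulus one.
2. Confine $F_i$ to a cube so large that its image always contains $[0,2]^d$.
3. Choose the remaining intervals successively so that $i,\dots,i+\kappa-1$ are always resets.

The event $E_i$ has a fixed positive probability. On it, changing $F_i$ within its cube changes no $\psi(X_t)$ with $t\ne i$. Indeed, $X_{i-d},\dots,X_{i-1}$ and $X_{i+1},\dots,X_{i+\kappa-1+d}$ lie outside $S$, while earlier and later regressors do not depend on $F_i$.

Let $i$ range over one residue class modulo $d+2\kappa+1$, so that the events $E_i$ involve disjoint sets of innovations. Condition on which of them occur, and on all innovations except the corresponding $F_i$. These $X_i$ are then independent, with densities bounded below on $[0,2]^d$. Since $\psi$ vanishes on at least half of that cube, each $\psi(X_i)$ has conditional variance at least $c\|\psi\|^2$. Taking expectations and averaging over the residue classes proves the reverse of (3.12). The same construction gives $f\ge c$ on $[0,2]^d$, so $\operatorname{Var}\psi(X_0)\asymp\|\psi\|^2$. Thus (A1) and (A2) hold, and Theorem 2.2 gives the upper bound.

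For the lower bound, use $L$, $N$, $r_\theta$, $q$ and $\hat\theta$ from the proof of Theorem 2.2. Now let $\Pi$ act on consecutive blocks of $\{1,\dots,n\}$, the last possibly shorter. Reveal $(\gamma_i)_{i\le0}$, and let $E$ be the event that $-d$ is a reset. On $E$, the initial value $X_1$ does not depend on $\theta$.

Let $D$ be the cumulative sum operator on $\mathbb R^n$. On $E$, the posterior density has the form

$$q_n(\theta)\propto q(\theta)\exp\big(-\tfrac12|y-D^\kappa B\theta|^2\big),$$

where $y$ and $B$ are known from the data and the revealed innovations. Let $P_0$ be the projection onto the null space of $(I-\Pi)B$. Then $\operatorname{tr}P_0\ge N/2$ and $BP_0=\Pi BP_0$.

The density $q_n$ has compact support and a Lipschitz gradient. Writing $\partial$ for the gradient in $\theta$, integration by parts gives

$$\int(\hat\theta-\theta)^TP_0\,\partial q_n=\operatorname{tr}P_0$$

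and

$$\int|P_0\,\partial\log q_n|^2q_n=-\int\operatorname{tr}(P_0\,\partial^2\log q_n)\,q_n\le\|D^\kappa\Pi B\|_F^2+\frac{\pi^2}2\int\sum_j\sec^2\Big(\frac{\pi\theta_j}2\Big)q_n,$$

where $\|\cdot\|_F$ is the Frobenius norm. The expectation of the last term over $E$ is at most its prior mean $\pi^2N$.

If a vector is supported in one block and is orthogonal to the polynomials of degree less than $\kappa$, its $\kappa$-fold cumulative sum is supported in that block. Hence $\|D^\kappa\Pi\|_F^2\le(n/L+1)L^{2\kappa}$. The rows of $D^\kappa\Pi$ sum to zero, so (3.12) gives, for every $\theta$,

$$\mathbb E\|D^\kappa\Pi B\|_F^2\le C(n/L)L^{2\kappa}v^2\le CN .$$

By the Cauchy–Schwarz inequality,

$$\big(P(E)\,N/2\big)^2\le CN\,\mathbb E|\hat\theta-\theta|^2 .$$

This is (3.5), and the conclusion follows as in the proof of Theorem 2.2. □
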